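# Assessing and tuning arbitrary regression estimators: which error distributions permit it

Claude

*Autonomous unpublished manuscript*

## Summary

Grouping pursuit produces fitted values that jump as the response varies, so Stein's formula cannot be used to tune it. This article determines when the realized in-sample losses of $M_n\ge2$ arbitrary estimators with bounded training error can be estimated, with vanishing additive error, from the sample on which they were fitted. The errors are independent with a known density that has mean zero and finite variance and is bounded away from zero on compact sets.

For unrestricted means and bounded $M_n$, this is possible if and only if the characteristic function of the errors has no simple real zero. When shifts of the density have finite $\chi^2$ divergence from it, $M_n$ may grow, and the exact additional requirement is $\log M_n=o(\sqrt n)$. For bounded means, $\log M_n=o(\sqrt n)$ alone is necessary and sufficient, and the error scale may be unknown within a compact interval. The same conditions decide whether the best estimator can be selected, or matched by a combination, with vanishing regret.

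One method, based on refitting along a chain of perturbed responses, gives all the positive results. In the worst case, no method estimates the loss more accurately than order $n^{-1/6}$.

**Keywords:** Characteristic function; data perturbation; discontinuous estimators; grouping pursuit; loss estimation; model selection

## 1 Introduction

An adaptive regression method is of little use until its tuning parameters are chosen, and that choice requires comparing the errors of its fits. Shen and Huang (2010) met this problem in grouping pursuit, where a nonconvex fusion penalty yields a surface of estimators that are discontinuous in the response. They observed that Stein's unbiased risk estimate does not apply and suggested cross-validation or data perturbation. They left the accuracy of the resulting choice open. Behind their question is a more basic one: can an estimator be assessed from one sample when nothing is known about its regularity?

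Consider the fixed-design model

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i\in\Theta;\quad i=1,\dots,n, \tag{1}$$

where $\Theta$ is $\mathbb R$ or $[-B,B]$ with $B>0$. The errors are independent with density $f$, mean zero, finite variance $\sigma^2$ and characteristic function $\varphi$. Write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_n$. An estimator $\hat\mu$ with residual $e=Y-\hat\mu(Y)$ has loss

$$L(\hat\mu)=\|\hat\mu(Y)-\mu\|_n^2=\|\varepsilon\|_n^2+\|e\|_n^2-2\langle\varepsilon,e\rangle_n. \tag{2}$$

The last term is the difficult one. Estimating it with additive error $o(1)$ is informative whenever losses are comparable to $\sigma^2$, which is common with many predictors. For example, Shen and Huang (2010) report a mean squared error of $0.325$ at $\sigma=0.58$ with 100 predictors and 50 observations.

Earlier guarantees restrict the estimator or the errors. For normal errors, the formula of Stein (1981) requires weak differentiability. It estimates (2) with error $O(n^{-1/2})$ for Lipschitz estimators with bounded training error (Bellec and Zhang, 2021). Mikkelsen and Hansen (2018) add a correction for jumps of a regular form.

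Data perturbation (Breiman, 1992; Ye, 1998; Efron, 2004; Shen and Huang, 2006) can be applied to any estimator. Its coupled versions (Tian, 2020; Oliveira, Lei and Tibshirani, 2024) are unbiased for the risk at an inflated normal noise level. Liu, Panigrahi and Soloff (2024) control their variance for weakly differentiable estimators, and Neufeld et al. (2024) extend the underlying splitting to convolution-closed families.

Sharp results on combining estimators without splitting concern affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018; Peng, 2026). Baraud, Giraud and Huet (2014) select among arbitrary estimators, with bounds that depend on their distance from prescribed linear spaces. None of these results identifies the error distributions under which every estimator can be assessed.

Our objective is to identify them among densities that are locally bounded away from zero. Computationally, we construct a surrogate for $\varepsilon$ that has nearly the right inner product with each residual. It is learned along a chain of increasingly perturbed responses, traversed backwards so that learning ends at the observed data. Theoretically, we show that this method succeeds whenever any method does. For a fixed number of estimators and unrestricted means, the only obstruction is a simple real zero of $\varphi$. Thus Student errors permit assessment, the sum of a normal and a uniform error does not, and adding a second uniform error of the same width restores it.

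Section 2 presents the method. Section 3 applies it to tuning parameters and $\sigma^2$. Section 4 gives the characterization, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in Section 7.

## 2 Surrogate errors through chained perturbation

We use the following conditions.

**(P)** $f$ is bounded away from zero on every compact interval.

**(Z)** For real $t$, $\varphi(t)=0$ implies $\varphi'(t)=0$.

**(F)** $\int f(z-x)^2/f(z)\,dz<\infty$ for every $x\in\mathbb R$.

Let $[v]_A$ denote the vector obtained by clipping each coordinate of $v$ to $[-A,A]$.

### 2.1 Labelled perturbations

A *labelled perturbation* is a Markov kernel that turns a number $y$ into a random pair $(y',s)$, with $|s|\le\Gamma$ for some constant $\Gamma>0$. When $y=u+\varepsilon_1$, we require $y'-u$ to have a density $q_u$. Let $h_u$ be the density of the signed measure $E[s\,1\{y'-u\in\cdot\}]$. The *bias* and *divergence* of the perturbation are

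$$\delta=\sup_{u\in\Theta}\int|h_u(z)-zf(z)|\,dz,\qquad \chi=\sup_{u\in\Theta}\int\frac{(q_u-f)^2}{f}.$$

Zero bias gives $E[s\,g(y')]=E[\varepsilon_1g(y)]$ for all bounded $g$. Identities of this type appear in Hudson (1978), Averkamp and Houdré (2006) and, in Fourier form, Raphan and Simoncelli (2011). They concern expectations, whereas (2) requires the realized inner product.

To perturb a vector $y$ at rate $\rho\in(0,1)$, treat its coordinates independently. With probability $\rho$, apply the kernel to $y_i$ and put $(y_i^+,\zeta_i)=(y',s/\rho)$. Otherwise put $(y_i^+,\zeta_i)=(y_i,0)$. Let $\tau$ be the supremum over $\mu\in\Theta^n$ of the total variation distance between the laws of $Y^+$ and $Y$.

**Lemma 1.** *Assume (P).*

*(i) If $\Theta=[-B,B]$, there are perturbations with arbitrarily small bias and finite divergence.*

*(ii) If $\Theta=\mathbb R$ and (Z) holds, there are perturbations with arbitrarily small bias that add to $y$ an independent shift taking finitely many values. Under (F), their divergence is finite.*

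*(iii) Always $\tau^2\le \exp(n\rho^2\chi)-1$. For a perturbation in (ii), $\tau\to0$ as $n\to\infty$ with $n\rho$ fixed, even if $\chi=\infty$.*

### 2.2 An algorithm for the surrogate

Let $g_1,\dots,g_M:\mathbb R^n\to[-1,1]^n$ be Borel maps. Later they will be scaled residuals. Choose a perturbation, a rate $\rho$, constants $A,\eta>0$ and an integer $K\ge1$.

**Algorithm 1: Surrogate error vector**

*Step 1 (Perturbation).* Draw $T$ uniformly from $\{0,\dots,K-1\}$ and put $Y^0=Y$. For $t=1,\dots,T$, perturb $Y^{t-1}$ to obtain $(Y^t,\zeta^t)$.

*Step 2 (Backward pass).* Set $\theta=0$. For $t=T,\dots,1$, find $v\in\{\pm g_m(Y^t):m\le M\}$ maximizing $\langle\zeta^t-\theta,v\rangle_n$, and replace $\theta$ by $[\theta+\eta v]_A$.

*Step 3 (Output).* Return $\hat\theta=\theta$.

**Theorem 1 (Accuracy of the surrogate).** *Suppose that $\log(2M)\le n\rho$, and put $\kappa_A=E(|\varepsilon_1|-A)_+$. For every $\mu\in\Theta^n$ and all $g_1,\dots,g_M$ as above,*

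$$
\begin{aligned}
E\max_m|\langle\hat\theta-\varepsilon,g_m(Y)\rangle_n|
\le{}&\frac\eta2+\frac{2A^2}{\eta}\Big(\frac1K+\rho+\tau\Big)+4\Gamma\sqrt{\frac{\log(2M)}{n\rho}}\\
&+2\delta+3\kappa_A+2A\tau+4A\rho .
\end{aligned}\tag{3}
$$

The update is a projected gradient step (Zinkevich, 2003). Improving a surrogate against its worst test is a familiar boosting device (Trevisan, Tulsiani and Vadhan, 2009). Such arguments usually control an average over the inputs visited, but (3) concerns the unperturbed $Y$, where $g_m$ may be unrelated to its values along the chain. The reason is that one perturbation barely changes the *law* of the response, however much it changes the fits.

## 3 Estimation of tuning parameters and $\sigma^2$

Fix $b>\sigma$. A *candidate* is a Borel map $\hat\mu:\mathbb R^n\to\mathbb R^n$ with $\|y-\hat\mu(y)\|_n\le b$ for all $y$. Any estimator becomes a candidate by projection onto this ball. The projection does not increase its loss when $\|\varepsilon\|_n\le b$.

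Given candidates with residuals $e_1,\dots,e_M$ and losses $L_1,\dots,L_M$, choose $D>0$ and run Algorithm 1 with $g_m=[e_m]_D/D$. Estimate the losses by

$$\hat L_m=\sigma^2+\|e_m(Y)\|_n^2-2\langle\hat\theta,[e_m(Y)]_D\rangle_n, \tag{4}$$

and select a candidate minimizing $\hat L_m$. Each candidate is fitted at most $K$ times.

Grouping pursuit has a continuum of fits. For each evaluation point $(\lambda_0,\lambda_2)$, the estimator of Shen and Huang (2010, equation (5)) minimizes

$$\tfrac12\|y-X\beta\|_n^2+\lambda_1J(\beta),\qquad J(\beta)=\sum_{j<j'}\big\{|\beta_j-\beta_{j'}|-c_{jj'}(\beta_j-\beta_{j'})\big\}. \tag{5}$$

The signs $c_{jj'}\in\{-1,0,1\}$ come from the difference convex iterations. They depend on $(y,\lambda_0,\lambda_2)$, in any measurable way for our purposes, but not on $\lambda_1$.

**Lemma 2.** *For fixed $(y,\lambda_0,\lambda_2)$, the fitted vector $\hat\mu_{\lambda_1}$ of (5) is unique and continuous in $\lambda_1>0$. Both it and its residual have norm at most $\|y\|_n$. For $\lambda_1<\lambda_1'$,*

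$$\|\hat\mu_{\lambda_1}-\hat\mu_{\lambda_1'}\|_n^2\le\|\hat\mu_{\lambda_1}\|_n^2-\|\hat\mu_{\lambda_1'}\|_n^2 .$$

When $\|y\|_n<b$, divide $[0,b^2)$ into $n$ equal intervals. For each evaluation point and each interval, retain the first $\lambda_1$, in a fixed enumeration of the positive rationals, whose fit has squared norm in that interval. Empty slots, and all slots when $\|y\|_n\ge b$, are filled with $y$ and excluded from the final selection. If all slots are empty, select arbitrarily. Thus $N_n$ evaluation points give $nN_n$ candidates, and (4) selects a triple $\hat\lambda$.

For bounded means, the error scale need not be known. Suppose the errors have distribution function $F_\sigma(z)=F_1(z/\sigma)$, with $F_1$ known and $\sigma\in[\sigma_-,\sigma_+]\subset(0,b)$. Choose $(\hat G,\hat\sigma)$ to minimize, to within $1/n$, the Kolmogorov distance between the empirical distribution of the $Y_i$ and $G*F_\sigma$. Here $G$ ranges over distributions on $[-B,B]$ and $\sigma$ over $[\sigma_-,\sigma_+]$. This minimum distance estimate, related to that of Schwarz and Van Bellegem (2010), does not involve the predictors.

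## 4 Theory

The minimax errors of assessment, selection and combination are

$$
\begin{aligned}
\mathcal A_n(M)&=\sup\ \inf_{\hat L_1,\dots,\hat L_M}\ \sup_{\mu\in\Theta^n}E\max_m|\hat L_m-L_m|,\\
\mathcal S_n(M)&=\sup\ \inf_{\hat m}\ \sup_{\mu\in\Theta^n}E\big(L_{\hat m}-\min_mL_m\big),\\
\mathcal C_n(M)&=\sup\ \inf_{\tilde\mu}\ \sup_{\mu\in\Theta^n}\big\{EL(\tilde\mu)-\min_mEL_m\big\}.
\end{aligned}
$$

The outer supremum is over all lists of $M$ candidates. The procedures may be randomized and may use complete knowledge of $f$, $\Theta$ and the candidate maps. In particular, $\tilde\mu$ is an arbitrary estimator. The quantities $f,B,b$ are fixed as $n$ grows. From the definitions,

$$\mathcal C_n(M)\le\mathcal S_n(M)\le2\mathcal A_n(M),\qquad \mathcal A_n(M)\le M\mathcal A_n(1). \tag{6}$$

**Theorem 2 (Characterization).** *Assume (P). Let $M_n\ge2$, and let $\mathcal R_n$ be any one of $\mathcal A_n,\mathcal S_n,\mathcal C_n$.*

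*(a) Let $\Theta=\mathbb R$, and suppose that $M_n$ is bounded or (F) holds. Then $\mathcal R_n(M_n)\to0$ if and only if (Z) holds and $\log M_n=o(\sqrt n)$.*

*(b) Let $\Theta=[-B,B]$. Then $\mathcal R_n(M_n)\to0$ if and only if $\log M_n=o(\sqrt n)$.*

*In the positive cases, (4) and its minimizer attain convergence to zero, with parameters that depend on neither the candidate maps nor $\mu$. If $\Theta=\mathbb R$ and $t_0$ is a real zero of $\varphi$, then*

$$\liminf_n\mathcal C_n(2)\ge\tfrac12|\varphi'(t_0)|^2,\qquad \liminf_n\mathcal A_n(1)\ge\tfrac18|\varphi'(t_0)|^2. \tag{7}$$

So estimating all realized losses at once is possible under exactly the same conditions as the apparently weaker task of matching the smallest expected loss. The proof also shows that a fixed accuracy requires only a bounded number of refits per candidate.

**Corollary 1 (Unknown variance).** *Let $\Theta=[-B,B]$ and $\log M_n=o(\sqrt n)$. Suppose that $F_1$ has mean zero, unit variance and a density satisfying (P). There are loss estimates not depending on $\sigma$ for which $E\max_m|\hat L_m-L_m|\to0$, uniformly over the candidates, $\mu\in\Theta^n$ and $\sigma\in[\sigma_-,\sigma_+]$.*

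**Corollary 2 (Grouping pursuit).** *Assume (P), and either that $\Theta=[-B,B]$ or that (Z) and (F) hold. Suppose that $\|\mu\|_n\le c<b-\sigma$ and $\log N_n=o(\sqrt n)$. Then*

$$L(\hat\mu_{\hat\lambda})-\inf_\lambda L(\hat\mu_\lambda)\to0\quad\text{in probability},$$

*where the infimum is over the $N_n$ evaluation points and all $\lambda_1>0$. The convergence is uniform over $\mu$ and over design matrices with any number of columns.*

Corollary 2 needs no eigenvalue condition, separation between groups, correct linear model or convergence to a global minimizer. This generality does have a cost in accuracy.

**Theorem 3 (Limit on accuracy).** *Under (P), for either choice of $\Theta$, there is $c>0$ such that $\mathcal A_n(1)\ge cn^{-1/6}$ for all large $n$.*

Hence, even for normal errors and bounded means, no replacement for Stein's formula keeps its $n^{-1/2}$ accuracy over all candidates.

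## 5 Examples

**Example 1 (Standard errors).** Normal, Laplace and logistic errors, and Student errors with more than two degrees of freedom, have positive characteristic functions. They satisfy (F) by direct calculation in the normal case, and because $\log f$ is Lipschitz in the others. For all of them the threshold is $\log M_n=o(\sqrt n)$.

For $f(z)=e^{-|z|}/2$ the perturbation is explicit. Draw $x$ from $f$ and put $y'=y+x$ and $s=2\,\mathrm{sign}(x)$. Both $h_u$ and $zf(z)$ have Fourier transform $2it/(1+t^2)^2$, and $q_u/f=(1+|z|)/2$. Therefore $\delta=0$ and $\chi=1/4$. For $\ell=\log(2M)\le\sqrt n$, take

$$\rho=\ell^{1/2}n^{-3/4},\quad K=\lceil n^{1/4}\rceil,\quad A=\log n,\quad \eta=A\ell^{1/4}n^{-1/8}.$$

The bound (3) is then $O(\ell^{1/4}n^{-1/8}\log n)$.

**Example 2 (Nearly normal errors).** The equal mixture of $N(-a,1)$ and $N(a,1)$ has $\varphi(t)=e^{-t^2/2}\cos(at)$. A standard normal error plus an independent uniform error on $[-a,a]$ has $\varphi(t)=e^{-t^2/2}\sin(at)/(at)$. Both violate (Z) for every $a>0$. With unrestricted means, there are then pairs of candidates that cannot be combined with vanishing regret. Adding a second independent uniform error on $[-a,a]$ to the latter makes every zero double, so (Z) holds again.

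**Example 3 (The assumptions).** Neither positivity nor knowledge of $f$ can simply be dropped from Theorem 2(a).

**Proposition 1.** *Let $\Theta=\mathbb R$.*

*(i) For the centered uniform distribution on $[0,1]\cup[2,2+\sqrt2]$, $\varphi$ has no real zero, but $\liminf_n\mathcal A_n(1)>0$.*

*(ii) Let $f_0\ne f_1$ be error densities whose characteristic functions have no real zeros. There is a sequence of pairs of candidates whose losses no procedure estimates consistently, uniformly in $\mu$, under both densities.*

## 6 Discussion

Under the conditions of Theorem 2, discontinuity does not prevent consistent assessment or tuning. The obstructions are simple zeros of the characteristic function, which matter only for unbounded means, and lists with $e^{c\sqrt n}$ or more candidates.

The guarantees are additive. They do not say that the ratio of the selected loss to the best loss tends to one when the best loss itself vanishes. The label bound $\Gamma$ in Lemma 1 may be large, and practical performance has not been examined. The exact minimax rate remains undetermined, since we have no upper bound matching Theorem 3. A characterization for densities that violate (P) is also open, and Proposition 1 shows that it must involve more than the zeros of $\varphi$.

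## 7 Technical proofs

### Proof of Lemma 1

(i) Put $U_u(y)=(y-u)f(y-u)$. The map $u\mapsto U_u$ is continuous from $[-B,B]$ into $L^1$. Given $\delta_0>0$, there are therefore a continuous partition of unity $\psi_1,\dots,\psi_r$ on $[-B,B]$ and bounded functions $v_j$, supported in some $[-H,H]$, such that

$$\sup_u\Big\|\sum_j\psi_j(u)v_j-U_u\Big\|_1\le\delta_0/2.$$

The functions $u\mapsto Ew(u+\varepsilon_1)$, with $w$ bounded, are dense in $C[-B,B]$. Indeed, $\varphi$ is nonzero near the origin, so they include $\cos(tu)$ and $\sin(tu)$ for small $t$. Taking difference quotients in $t$ shows that their closure contains all polynomials. Choose bounded $w_j$ with

$$\|v_j\|_1\sup_u|Ew_j(u+\varepsilon_1)-\psi_j(u)|\le\delta_0/(2r).$$

Draw $y'$ uniformly from $[-H,H]$, independently of $y$, and put $s=2H\sum_jw_j(y)v_j(y')$. Then $h_u(z)=\sum_jEw_j(u+\varepsilon_1)\,v_j(u+z)$, so the bias is at most $\delta_0$. The densities $q_u$ are uniformly bounded and supported in $[-H-B,H+B]$. Thus (P) gives $\chi<\infty$.

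(ii) We show that $zf(z)$ lies in the closed span of the translates of $f$ in $L^1$. This is a special case of the Beurling–Pollard extension of Wiener's theorem (Wiener, 1932; Pollard, 1953), and it has a short direct proof.

The Fourier transform of $zf(z)$ is $-i\varphi'$. It is continuously differentiable and, by (Z), vanishes wherever $\varphi$ does. Let $V$ be smooth and compactly supported with $V(0)=1$. For large $H$, the inverse transform of $\psi(t)=-i\varphi'(t)V(t/H)$ is arbitrarily close to $zf(z)$ in $L^1$.

Obtain $\psi_\gamma$ by soft thresholding the real and imaginary parts of $\psi$ at level $\gamma$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Dominated convergence therefore gives $\psi_\gamma\to\psi$ in the Sobolev space $H^1$ as $\gamma\to0$. By Cauchy–Schwarz and Plancherel, inverse Fourier transformation is bounded from $H^1$ to $L^1$.

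The function $\psi_\gamma$ is Lipschitz, and its compact support avoids the zeros of $\varphi$. Hence $\psi_\gamma/\varphi$, extended by zero, belongs to $H^1$ and is the transform of some $k\in L^1$. So $k*f$ can be made arbitrarily close to $zf(z)$. Take the real part of $k$, and use continuity of translation in $L^1$ to approximate $k*f$ by a finite sum $\sum_ja_jf(z-x_j)$.

Put $\Gamma=\sum_j|a_j|$. With probability $|a_j|/\Gamma$, set $y'=y+x_j$ and $s=\Gamma\,\mathrm{sign}(a_j)$. Then $h_u$ equals the finite sum. Also $q_u=q$ is a finite mixture of translates of $f$, so (F) gives $\chi<\infty$.

(iii) The density of $Y_i^+-\mu_i$ is $(1-\rho)f+\rho q_{\mu_i}$. Its $\chi^2$ divergence from $f$ is at most $\rho^2\chi$, and the first assertion follows from the product formula for this divergence.

For shifts, the likelihood ratio is $\prod_i(1+\xi_i)$, where $\xi_i=\rho\{q(\varepsilon_i)/f(\varepsilon_i)-1\}$. The variables $q(\varepsilon_i)/f(\varepsilon_i)$ are integrable with mean one. With $n\rho$ fixed, $\sum_i\xi_i\to0$ and $\max_i|\xi_i|\to0$ in probability, while $\sum_i|\xi_i|=O_p(1)$. The likelihood ratio thus tends to one in probability, which implies $\tau\to0$. ∎

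### Proof of Theorem 1

Fix $\mu$ and write $\bar\varepsilon(y)=[y-\mu]_A$. For $\theta\in[-A,A]^n$, define

$$\Phi(\theta,y)=\|\theta-\bar\varepsilon(y)\|_n^2\le4A^2,\qquad G(\theta,y)=\max_m|\langle\bar\varepsilon(y)-\theta,g_m(y)\rangle_n|\le2A.$$

We first bound $Z=\max_m|\langle\zeta-\bar\varepsilon(Y^+),g_m(Y^+)\rangle_n|$ for one perturbation of $Y$. Let $f_i=(1-\rho)f+\rho q_{\mu_i}$. At $z=Y_i^+-\mu_i$ we have $E(\zeta_i\mid Y^+)=h_{\mu_i}(z)/f_i(z)$. Consequently,

$$E\big|E(\zeta_i\mid Y^+)-\bar\varepsilon_i(Y^+)\big|=\int\big|h_{\mu_i}(z)-[z]_Af_i(z)\big|\,dz\le\delta+\kappa_A+2A\rho .$$

Given $Y^+$, the variables $\xi_i=\rho\zeta_i/\Gamma\in[-1,1]$ are independent, and the $2M$ vectors $v=\pm g_m(Y^+)$ are fixed. For $0<t\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$E\Big[\exp\Big\{t\sum_iv_i\big(\xi_i-E(\xi_i\mid Y^+)\big)\Big\}\,\Big|\,Y^+\Big]\le\exp\Big\{t^2\sum_iE(\xi_i^2\mid Y^+)\Big\}.$$

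Apply Jensen's inequality conditionally, and then use $E\xi_i^2\le\rho$. The expected maximum of these centered sums is at most $\log(2M)/t+tn\rho$. Taking $t^2=\log(2M)/(n\rho)$ yields

$$EZ\le2\Gamma\sqrt{\frac{\log(2M)}{n\rho}}+\delta+\kappa_A+2A\rho. \tag{8}$$

Let $Q_k(y)$ be the law of the output of Algorithm 1 on input $y$ when $T=k$. Let $\Phi_k$ and $G_k$ be the expectations of $\Phi(\theta,Y)$ and $G(\theta,Y)$ when $\theta\sim Q_k(Y)$.

A draw $\theta'$ from $Q_{k+1}(Y)$ is obtained by generating $(Y^+,\zeta)$, drawing $\theta\sim Q_k(Y^+)$, and making one update $\theta'=[\theta+\eta v]_A$. The choice of $v$ ensures that

$$\langle\bar\varepsilon(Y^+)-\theta,v\rangle_n\ge G(\theta,Y^+)-2Z.$$

Clipping is projection onto a convex set containing $\bar\varepsilon(Y^+)$, and $\|v\|_n\le1$. Hence

$$\Phi(\theta',Y^+)\le\Phi(\theta,Y^+)-2\eta G(\theta,Y^+)+4\eta Z+\eta^2. \tag{9}$$

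The vectors $Y$ and $Y^+$ differ on an expected fraction at most $\rho$ of the coordinates, so $\Phi_{k+1}\le E\Phi(\theta',Y^+)+4A^2\rho$. Applying the same kernel $Q_k$ to laws at distance at most $\tau$ gives

$$E\Phi(\theta,Y^+)\le\Phi_k+4A^2\tau,\qquad EG(\theta,Y^+)\ge G_k-2A\tau.$$

Taking expectations in (9), we obtain

$$2\eta G_k\le\Phi_k-\Phi_{k+1}+4A^2(\rho+\tau)+4\eta A\tau+4\eta EZ+\eta^2.$$

Average over $k=0,\dots,K-1$. The first two terms on the right telescope, and $\Phi_0\le A^2$. Insert (8), and note that replacing $\bar\varepsilon(Y)$ by $\varepsilon$ costs at most $\kappa_A$. This proves (3). ∎

### Proof of Lemma 2

The function $J$ is nonnegative, polyhedral and sublinear, so (5) has a minimizer $\hat\beta$. Let

$$C=\{e:\langle e,X\beta\rangle_n\le J(\beta)\text{ for all }\beta\},$$

a closed convex set containing zero. The optimality conditions for $e=y-X\hat\beta$ are $e\in\lambda_1C$ and $\langle e,X\hat\beta\rangle_n=\lambda_1J(\hat\beta)$. They imply $\langle y-e,e'-e\rangle_n\le0$ for all $e'\in\lambda_1C$.

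Thus $e$ is the projection of $y$ onto $\lambda_1C$, that is, $e=\lambda_1\Pi_C(y/\lambda_1)$. Uniqueness, continuity and the norm bounds follow. The last assertion is the Pythagorean inequality for projection onto $\lambda_1'C\supset\lambda_1C$. ∎

### Two lemmas for the lower bounds

In the next lemma, $\mu\in\Theta^n$ is a bounded random vector, $\Omega$ takes finitely many values, $W$ takes at most $M$ values, and $(\mu,\Omega,W)$ is independent of $\varepsilon$.

**Lemma 3.** *(i) With a remainder depending only on $(n,f,b)$,*

$$\mathcal C_n(M)\ge E\|E(\mu\mid Y,\Omega,W)-E(\mu\mid Y,\Omega)\|_n^2-o(1).$$

*(ii) Let $g=g(Y,\Omega)$ satisfy $\|g\|_n\le b$. Suppose that, with probability at least $\pi_0$, the conditional law of $\langle\varepsilon,g\rangle_n$ given $(Y,\Omega)$ assigns mass at least $\pi_1$ to each of two sets at distance at least $d$. Then $\mathcal A_n(1)\ge2\pi_0\pi_1d$.*

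*Proof.* (i) For each value of $\Omega$, take as candidates the maps $E(\mu\mid Y=y,\Omega,W=w)$, projected onto the ball of radius $b$ about $y$. Projection adds at most $4E[\|\varepsilon\|_n^21\{\|\varepsilon\|_n>b\}]=o(1)$ to each risk. The maximum regret of any $\tilde\mu$ is at least its conditional Bayes risk minus that of candidate $W$. The former is at least the Bayes risk of $E(\mu\mid Y,\Omega)$. Average over $\Omega$ and use orthogonality of conditional expectations.

(ii) For each value of $\Omega$, the losses of the candidates $Y+g$ and $Y-g$ differ by $4\langle\varepsilon,g\rangle_n$. The Bayes absolute error for estimating $\langle\varepsilon,g\rangle_n$ is therefore at most $\mathcal A_n(1)/2$. By hypothesis it is at least $\pi_0\pi_1d$. ∎

The second lemma uses random binning (Cover, 1975). The scale $\sqrt n$ will enter through fluctuations of information, as in finite blocklength coding (Polyanskiy, Poor and Verdú, 2010).

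Let $\mu$ be uniform on a finite subset of $\mathbb R^m$ and observe $Y=\mu+\varepsilon$. Independently assign an infinite string of fair bits to each point of the set. Let $\Omega_R$ consist of the table of the first $R$ bits of all points, together with the first $R$ bits of $\mu$. Let $\nu_R$ be the conditional law of $\mu$ given $(Y,\Omega_R)$, and put $I=-\log_2\nu_0(\mu)$.

**Lemma 4.** *Let $\mathcal N$ be a set of points determined by $(Y,\mu)$. With probability at least $3/4-32E\nu_0(\mathcal N)$, simultaneously for all $R\ge0$,*

$$\frac1{1+8\cdot2^{I-R}}\le\nu_R(\mu)\le8\cdot2^{R-I},\qquad \nu_R(\mathcal N\setminus\{\mu\})\le\frac14. \tag{10}$$

*Proof.* Let $Z_R$ be the $\nu_0$-mass of the points whose first $R$ bits match those of $\mu$. Then $\nu_R(\mu)=2^{-I}/Z_R$.

The next bit splits $Z_R$ into two masses, and $\mu$ falls in each part with probability proportional to its mass. Hence $2^{-R}/Z_R$ is a nonnegative supermartingale starting at one. By the maximal inequality, $Z_R\ge2^{-R}/8$ for all $R$, except with probability at most $1/8$.

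Now condition on $(Y,\mu)$ and take any set not containing $\mu$. Its matching mass, multiplied by $2^R$, is a nonnegative martingale. For the set of all other points, this martingale exceeds $8$ with probability at most $1/8$. For $\mathcal N\setminus\{\mu\}$, it exceeds $1/32$ with probability at most $32\nu_0(\mathcal N)$. Outside these three events, (10) holds. ∎

We will apply Lemma 4 twice to the cube $\{-B,B\}^m$, taking $B=1$ when $\Theta=\mathbb R$. Define $\alpha$ by

$$E\big[\{E(\mu_1\mid Y_1)\}^2\big]=(1-2\alpha)B^2.$$

Condition (P) gives $\alpha>0$. Put $\mathcal N=\{u:\langle u,\mu\rangle_m>(1-\alpha)B^2\}$. Chebyshev's inequality, applied to $\mu$ and a conditionally independent draw from $\nu_0$, gives $E\nu_0(\mathcal N)=O(1/m)$.

Also, $I$ is a sum of $m$ independent identically distributed variables with positive mean. Their variance is finite because $x\log^2x$ is bounded on $(0,1]$. For some $c_1$ and all large $m$, the event

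$$\mathcal E=\{(10)\text{ holds for all }R,\ \ |I-EI|\le c_1\sqrt m\}$$

therefore has probability at least $1/2$. On $\mathcal E$,

$$I\ge R+4\quad\Longrightarrow\quad \nu_R\{u:\langle u,\mu\rangle_m\le(1-\alpha)B^2\}\ge1/4. \tag{11}$$

### Proof of Theorem 2

*Sufficiency.* Each coordinate of $e_m-[e_m]_D$ is bounded in absolute value by both $|e_{mi}|$ and $e_{mi}^2/D$. Splitting $\varepsilon$ at level $\sqrt D$ gives

$$|\langle\varepsilon,e_m-[e_m]_D\rangle_n|\le b^2/\sqrt D+b\|\varepsilon-[\varepsilon]_{\sqrt D}\|_n.$$

Writing $\Delta$ for the right side of (3), we obtain from (2) and (4)

$$
\begin{aligned}
E\max_m|\hat L_m-L_m|\le{}& E\big|\|\varepsilon\|_n^2-\sigma^2\big|+\frac{2b^2}{\sqrt D}\\
&+2b\{E(|\varepsilon_1|-\sqrt D)_+^2\}^{1/2}+2D\Delta.
\end{aligned}\tag{12}
$$

The first term tends to zero. Choose $D$ to make the next two small. Then choose $A$ and a perturbation from Lemma 1 to make $D(\kappa_A+\delta)$ small. Finally choose $\eta$ and $K$ to make $D\eta$ and $DA^2/(\eta K)$ small. None of these choices depends on $n$.

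In case (b), or under (F), the divergence is finite. Take $\rho=\{\log(2M_n)\}^{1/2}n^{-3/4}$. Both $n\rho^2$ and $\log(2M_n)/(n\rho)$ tend to zero, so the remaining terms of $\Delta$ vanish by Lemma 1(iii).

For bounded $M_n$ without (F), fix $n\rho$ large enough to make the square root term in $D\Delta$ small. Lemma 1(iii) again gives $\tau\to0$.

Thus the limit superior of (12) can be made arbitrarily small. Letting the target accuracy decrease sufficiently slowly with $n$ gives convergence to zero. The conclusions for $\mathcal S_n$ and $\mathcal C_n$ follow from (6) and from $\mathcal C_n\ge-o(1)$, a consequence of Lemma 3(i).

*Necessity of (Z).* Let $\varphi(t_0)=0$, where we may take $t_0>0$. Let $H\ge n^2$ be a multiple of $2\pi/t_0$, and let $W=\pm1$ with equal probabilities. Given $W$, draw the $\mu_i$ independently from the density

$$\frac{1+W\cos(t_0u)}{2H},\qquad |u|\le H.$$

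Let $p_\pm$ be the resulting densities of $Y_i$. Since $\int_{\mathbb R}\cos(t_0u)f(y-u)\,du=0$,

$$|p_+(y)-p_-(y)|\le H^{-1}P\{\text{exactly one of }y,\ y-\varepsilon_1\text{ lies in }[-H,H]\}.$$

Hence $\|p_+-p_-\|_1\le2\sigma/H$. The two laws of $Y$ have total variation distance at most $n\sigma/H\to0$, so $w=P(W=1\mid Y)\to1/2$ in probability.

Uniformly for $|y|\le H-\sqrt H$, we have $2Hp_\pm(y)\to1$ and

$$E(\varepsilon_i\mid Y_i=y,W)=Wd(y)+o(1),\qquad d(y)=E[\varepsilon_1\cos\{t_0(y-\varepsilon_1)\}].$$

The function $d$ is a sinusoid of amplitude $|\varphi'(t_0)|$, so its mean square over a period is $|\varphi'(t_0)|^2/2$. Write $\bar\mu_\pm=E(\mu\mid Y,W=\pm1)$, and discard the coordinates with $|Y_i|>H-\sqrt H$. This gives

$$E\|\bar\mu_W-E(\mu\mid Y)\|_n^2=E\big[w(1-w)\|\bar\mu_+-\bar\mu_-\|_n^2\big]\ge\tfrac12|\varphi'(t_0)|^2-o(1).$$

Lemma 3(i) and (6) prove (7). The three minimax errors are nondecreasing in $M$, so (Z) is necessary.

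*Necessity of $\log M_n=o(\sqrt n)$.* Suppose this fails. Along a subsequence there are integers $k$ with $c_2\sqrt n\le k\le\sqrt n$ and $2^k\le M_n$, where $c_2>0$.

Use the cube construction with $m=n$, and fix an integer $\gamma$ with $16\cdot2^{-\gamma}\le\alpha/8$. A bounded number of intervals $[R+4,R+k-\gamma]$, with integers $R\ge0$, cover the range of $I$ on $\mathcal E$. For one such $R$,

$$P(\mathcal E,\ R+4\le I\le R+k-\gamma)\ge c_3>0.$$

Let $\bar\mu_R$ be the mean of $\nu_R$. On this event, (11) and (10) give

$$\langle\bar\mu_R,\mu\rangle_n\le(1-\alpha/4)B^2,\qquad \langle\bar\mu_{R+k},\mu\rangle_n\ge(1-\alpha/8)B^2.$$

Therefore $\|\bar\mu_{R+k}-\bar\mu_R\|_n\ge\alpha B/8$.

Let $\Omega$ consist of the table to depth $R+k$ and the first $R$ bits of $\mu$. Let $W$ be the next $k$ bits of $\mu$. The two conditional means in Lemma 3(i) are then $\bar\mu_{R+k}$ and $\bar\mu_R$, so

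$$\mathcal C_n(M_n)\ge c_3\alpha^2B^2/64-o(1)$$

along the subsequence. By (6), none of the three errors tends to zero. ∎

### Proof of Corollary 1

We first show that $G*F_\sigma$ determines $\sigma$. Suppose $G*F_\sigma=G'*F_{\sigma'}$, with $\sigma>\sigma'$ and both $G,G'$ supported in $[-B,B]$. Comparing upper tails gives

$$1-F_1\{(t+B)/\sigma\}\le1-F_1\{(t-B)/\sigma'\}.$$

For large $t$, this contradicts strict monotonicity of $F_1$.

Let $G_n$ be the empirical distribution of the $\mu_i$. At each point, the empirical distribution function of the $Y_i$ has mean $G_n*F_\sigma$ and variance at most $1/(4n)$. By monotonicity and a finite grid of quantiles, their Kolmogorov distance tends to zero in probability, uniformly in $(\mu,\sigma)$. The map $(G,\sigma)\mapsto G*F_\sigma$ is continuous in this distance on a compact parameter set. Hence $\hat\sigma$ is uniformly consistent.

A perturbation from Lemma 1(i) with bias at most $\delta_0$ at one scale has bias at most $2\delta_0$ at nearby scales. This holds because its label is bounded and dilation is continuous in $L^1$. Its divergence is bounded over $[\sigma_-,\sigma_+]$. By compactness, we can partition this range into finitely many intervals, each with a perturbation whose bias is at most $2\delta_0$ on that interval and its neighbors.

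Use the perturbation for the interval containing $\hat\sigma$, and replace $\sigma^2$ by $\hat\sigma^2$ in (4). With probability tending to one, one of at most three valid perturbations is used. So (12) holds with $3\Delta$ in place of $\Delta$ and an additional $o(1)$. The parameter choices following (12) can be made uniformly in $\sigma$, which finishes the proof. ∎

### Proof of Corollary 2

With probability tending to one, $\|Y\|_n<b$. On this event, Lemma 2 shows that every fit on the surface is within $b/\sqrt n$ of a retained fit. Their losses differ by at most $2b(b+\|\varepsilon\|_n)/\sqrt n$. The selected loss exceeds the smallest retained loss by at most $2\max_m|\hat L_m-L_m|$. Since $\log(nN_n)=o(\sqrt n)$, Theorem 2 applies. ∎

### Proof of Theorem 3

Use the cube construction with $m=\lceil n^{2/3}\rceil$. By the pigeonhole principle, there is an integer $R\ge0$ such that

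$$P(\mathcal E,\ R+4\le I<R+5)\ge c_4/\sqrt m.$$

Call the construction *ambiguous* if $\nu_R$ has an atom $v$ of mass at least $1/257$ and gives mass at least $1/4$ to $\{u:\langle u,v\rangle_m\le(1-\alpha)B^2\}$. This property is determined by $(Y,\Omega_R)$. By (10) and (11), it has probability at least $c_4/\sqrt m$.

Place $\lfloor n/m\rfloor$ independent copies on disjoint blocks of coordinates, and fix the remaining means at zero. There are of order $\sqrt m$ blocks, so some block is ambiguous with probability at least a constant $\pi_0>0$.

On the first ambiguous block put $g=(b/B)\sqrt{n/m}\,v$, and put $g=0$ elsewhere. Then $\|g\|_n\le b$. Since $\langle\varepsilon,g\rangle_n=\langle Y,g\rangle_n-\langle\mu,g\rangle_n$, Lemma 3(ii) applies with

$$\pi_1=1/257,\qquad d=\alpha bB\sqrt{m/n}\ge\alpha bBn^{-1/6}.\qquad ∎$$

### Proof of Proposition 1

(i) A real zero $t\ne0$ would satisfy $e^{it}+e^{i(2+\sqrt2)t}=1+e^{2it}$. Two pairs of unit complex numbers have the same sum only if the pairs coincide or both sums vanish. In either case $t$ and $\sqrt2\,t$ would both be rational multiples of $\pi$, which is impossible.

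Apply Lemma 4 with $m=n$ and with independent $\mu_i$ uniform on $n^{-2}\mathbb Z\cap[-n^2,n^2]$. With probability $1-O(1/n)$, all $|Y_i|\le n^2-4$. Each coordinate posterior is then uniform on $(1+\sqrt2)n^2+O(1)$ points, and $E(\varepsilon_i\mid Y_i)=O(n^{-2})$. On this event,

$$I=n\log_2\{(1+\sqrt2)n^2\}+O(1/n),$$

so a deterministic integer $R$ satisfies $4\le I-R\le6$.

Take $\mathcal N=\{u:\langle Y-u,Y-\mu\rangle_n>\sigma^2/3\}$. Chebyshev's inequality gives $E\nu_0(\mathcal N)\to0$. By (10) and the law of large numbers, with probability at least $3/4-o(1)$ the law $\nu_R$ has an atom $v$ of mass at least $1/513$ such that

$$2\sigma^2/3\le\|Y-v\|_n^2\le b^2,\qquad \nu_R\{u:\langle Y-u,Y-v\rangle_n\le\sigma^2/3\}\ge1/4.$$

Put $g=Y-v$ for the first such atom, and $g=0$ if there is none. Lemma 3(ii) applies with $d=\sigma^2/3$.

(ii) Compare errors from $f_0$ and independent means from $f_1$ with the model in which the two densities are exchanged. The law of $Y$ is the same in both. The respective values of $E(\varepsilon_1e^{itY_1})$ are $-i\varphi_0'(t)\varphi_1(t)$ and $-i\varphi_1'(t)\varphi_0(t)$. If these agreed for all $t$, then $\varphi_0/\varphi_1$ would be constant, forcing $f_0=f_1$.

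There is thus a sinusoid $u$ of amplitude $b$ for which $E\{\varepsilon_1u(Y_1)\}$ differs between the models. For the candidates with coordinates $Y_i\pm u(Y_i)$, the difference of the losses converges to different constants in the two models. No statistic of $Y$ can be consistent for both. ∎
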